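\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cr}{\mathcal{P}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title{A distribution-free boundary crossing estimate for occupation times\\ of random walks and L\'evy processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quotation}{\small\noindent
{\bf Abstract}\:\:
Let $\alpha(t)$ be the time that a real random walk or L\'evy process $X$, started at $0$, spends in a half-line $A$ with end point $0$. By Sparre Andersen's theorem, the law of $\alpha(t)$ at a fixed time depends only on the probabilities $\Pb(X(s)\in A)$. We prove a version of this principle for the whole path, up to an absolute constant. For every such process and every boundary $f$ with $0\le f(t)\le t$, the probability that $\alpha$ ever falls below $f$ lies between $1-e^{-cJ}$ and $J$. Here $c=10^{-5}$, and $J$ is an explicit integral determined by $f$ and the probabilities $\Pb(X(s)\in A)$. There are no moment, symmetry or regular variation assumptions. It follows that the Chung--Erd\H{o}s test for the lower functions of $\alpha$ extends to every oscillating process at large times, and to every L\'evy process that enters $A$ immediately at small times. For spectrally positive processes, $J$ is expressed through busy periods.
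}\end{quotation}

\section{Introduction}

Let $X(\cdot)$ be a real L\'evy process or random walk with $X(0)=0$, and let $A$ be a half-line with end point $0$. Its occupation time is
\[
\alpha(t)=\int_0^t 1_{\{X(s)\in A\}}\,\dd s,\qquad\text{respectively}\qquad \alpha(t)=\sum_{k=1}^t 1_{\{X(k)\in A\}}.
\]
For fixed $t$, the law of $\alpha(t)$ depends on $X$ only through $\rho(s)=\Pb(X(s)\in A)$, by the theorem of Sparre Andersen \cite{SA}. Starreveld, Bekker and Mandjes \cite{SBM} recover this identity for spectrally positive processes as a limit of their transform for the reflected process. Their large deviations proof, for alternating renewal processes, passes through a quantity of another kind: the probability that the occupation time \emph{ever} crosses a line. They find its exponential decay rate.

We study this second kind of quantity for the unreflected process and an arbitrary boundary $f$:
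\[
\Cr(f)=\Pb\big(\alpha(t)<f(t)\text{ for some }t\big).
\]
If $\alpha(t)/t$ is a service level, $\Cr(f)$ is the probability that a running target is missed at least once. The fixed-time theory does not determine it. The process $\alpha(\cdot)$ is in general not Markov, and $\Cr(f)$ is not a function of $\rho$ and $f$ (Remark \ref{rem:sharp}).

\paragraph{Scope \& contributions}
We show that $\rho$ does determine $\Cr(f)$ up to an absolute factor. There is no loss in assuming that $f(0)=0$ and that $f(t)$ and $t-f(t)$ are nondecreasing. Let $\nu$ be the jump measure of the ladder time process associated with $A$, and let $V$ be its renewal function. Both are determined by $\rho$. Theorem \ref{thm:main} states that, for every random walk and every L\'evy process,
\[
1-e^{-cJ(f)}\le \Cr(f)\le J(f),\qquad J(f)=\int V(f(t))\,\nu(\dd t),\qquad c=10^{-5}.
\]
We have not tried to optimize $c$. The estimate is not asymptotic, and it is informative in three regimes.
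\begin{itemize}
\item[$\circ$] When crossing is rare, it gives the order of $\Cr(f)$, for light and heavy tails alike.
\item[$\circ$] When crossing is likely, $-\log(1-\Cr(f))$ is of the order $J(f)$, provided that $\Pb(\alpha(t)<f(t))$ stays away from $1$.
\item[$\circ$] It decides whether $\alpha$ falls below $f$ infinitely often (Theorem \ref{thm:test}). At infinity we assume only that $X$ oscillates, and at zero only that $X$ enters $A$ immediately.
\end{itemize}

\paragraph{Relation to existing literature}
Occupation times at a fixed time, for alternating renewal processes with dependent sojourn times, are treated in \cite{Tak,SBM}. The closest earlier work on paths concerns lower functions. For symmetric random walks and increasing $\varphi$, Chung and Erd\H{o}s \cite{CE} found that $\alpha(n)\le n/\varphi(n)$ infinitely often exactly when $\sum 1/(n\sqrt{\varphi(n)})$ diverges. Meyre and Werner \cite{MW} studied the Brownian problem for cones. Marchal \cite{Mar1,Mar2} studied the occupation time, including its almost sure behaviour, for more general random walks and L\'evy processes. We could not consult the last two papers, and special cases of Section \ref{sec:tests} with regular boundaries may be contained in them. To our knowledge the uniform estimate of Theorem \ref{thm:main} is new, and so is the test for a general process together with a general boundary.

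A linear $f$ gives a persistence problem for an additive functional. Simon \cite{Sim} treats such problems for stable processes, and Berger, B\'ethencourt and Tardif \cite{BBT} for Markov processes that cannot change sign without touching $0$. In the cases they solve they obtain exact exponents, whereas we obtain exponents only up to a factor.

Several ingredients have known ancestors. The integral $J(f)$ has the form of Erickson's test \cite{Eri}. The upper bound counts first entrances, as in Barndorff-Nielsen's version of the Borel--Cantelli lemma \cite{BN}. Lemma \ref{lem:few} sorts the steps of a walk by the sign of its position, a device used in \cite{Ber93,Don}. The main work is the lower bound. It splits the time scales into stretches of two kinds, and compares the walk with a sequence of independent cycles.

\paragraph{Organization}
Section \ref{sec:model} fixes the notation and Section \ref{sec:results} states the results. The crossing estimate is proved for random walks in Section \ref{sec:rw} and for L\'evy processes in Section \ref{sec:levy}. Sections \ref{sec:pftest} and \ref{sec:pfsp} prove its consequences. The appendix contains a discretization lemma.

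\section{Model and Applications}\label{sec:model}

\subsection{Model description}

The set $A$ is any of the four half-lines with end point $0$, and $B=\mathbb R\setminus A$. The occupation time of $B$ is $\beta(t)=t-\alpha(t)$. For random walks, the time $t$ in events such as $\{\alpha(t)<f(t)\}$ is an integer.

\paragraph{Boundaries}
We call $f:[0,\infty)\to[0,\infty)$ \emph{admissible} if $f(0)=0$ and both $f(t)$ and $t-f(t)$ are nondecreasing. We put $f(\infty)=\lim_{t\to\infty}f(t)$. Any function with $0\le f(t)\le t$ has the admissible majorant
\begin{equation}\label{eq:star}
f^*(t)=\sup_s\big(f(s)-(s-t)^+\big)^+,
\end{equation}
where $s$ runs over the time set. Since $\alpha(t)\ge\alpha(s)-(s-t)^+$, we have $\alpha\ge f$ everywhere if and only if $\alpha\ge f^*$ everywhere. Thus $\Cr(f)=\Cr(f^*)$, and it suffices to treat admissible boundaries.

\paragraph{Random walks}
Put $u_0=w_0=1$ and
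\[
u_n=\Pb\big(X(1),\dots,X(n)\in A\big),\qquad w_n=\Pb\big(X(1),\dots,X(n)\in B\big).
\]
Both sequences are nonincreasing. We use the identities of Sparre Andersen (\cite{SA}; see \cite[Sections XII.7--8]{Fel}): for $0\le m\le n$ and $|z|<1$,
\begin{equation}\label{eq:SA}
\Pb(\alpha(n)=m)=u_mw_{n-m},\qquad \sum_{n\ge0}u_nz^n=\exp\sum_{n\ge1}\frac{\rho(n)z^n}{n}.
\end{equation}
In particular $\sum_{m=0}^n u_mw_{n-m}=1$. Define $V(x)=\sum_{0\le i<x}u_i$, and let $\nu$ be the probability measure on $\{0,1,\dots,\infty\}$ with $\nu([n,\infty])=w_n$.

\paragraph{L\'evy processes}
For $q>0$ put
\[
\kappa(q)=\exp\int_0^\infty\big(e^{-t}-e^{-qt}\big)\frac{\rho(t)}{t}\,\dd t .
\]
This is the Laplace exponent of the ladder time process \cite[Ch.~VI]{Ber}. There are a constant $\mathsf d\ge0$, a measure $\nu$ on $(0,\infty]$ and a measure $V(\dd s)$ on $[0,\infty)$, all unique, such that
\begin{equation}\label{eq:kappa}
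\kappa(q)=\mathsf dq+\int_{(0,\infty]}(1-e^{-qt})\,\nu(\dd t),\qquad \int_{[0,\infty)}e^{-qs}\,V(\dd s)=\frac1{\kappa(q)} .
\end{equation}
We write $V(x)=V([0,x))$. This function is concave on $(0,\infty)$. Lemma \ref{lem:skeleton} proves these facts for all L\'evy processes, including compound Poisson ones.

\medskip
In both settings $V$ is left-continuous, $V(0)=0$, and
\begin{equation}\label{eq:subadd}
V(kx)\le kV(x),\qquad k=1,2,\dots
\end{equation}
For admissible $f$ we define, with $0\cdot\infty=0$,
\begin{equation}\label{eq:J}
J(f)=\int_{(0,\infty]}V(f(t))\,\nu(\dd t).
\end{equation}
Multiplying $\kappa$ by a positive constant does not change $J(f)$.

\subsection{Spectrally positive L\'evy processes}\label{sec:spmodel}

The model of \cite{SBM} is a L\'evy process without negative jumps. We exclude monotone paths. Let $\phi(\theta)=\log\E e^{-\theta X(1)}$, let $\psi$ be its right inverse, and put $L(t)=-\inf_{s\le t}X(s)$. The first passage times of $X$ below the levels $-x$, $x\ge0$, form a possibly killed subordinator with exponent $\psi$ \cite[Thm.~VII.1]{Ber}. Let $\nu_\psi$ be its L\'evy measure, with mass $\psi(0)$ at $\infty$. In the queue with net input $X$, the process $L$ is the cumulative unused capacity and $\nu_\psi$ is the intensity of busy period lengths.

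\section{Overview of results}\label{sec:results}

\subsection{The crossing probability}

\begin{theorem}\label{thm:main}
Let $X$ be any real random walk or L\'evy process, and let $f$ be admissible. Then, with $c=10^{-5}$,
\begin{equation}\label{eq:main}
1-e^{-cJ(f)}\le\Cr(f)\le J(f).
\end{equation}
If in addition $\Pb(\alpha(t)<f(t))\le\vartheta<1$ for all $t$, then
\begin{equation}\label{eq:persist}
e^{-C_\vartheta J(f)}\le\Pb\big(\alpha(t)\ge f(t)\text{ for all }t\big)\le e^{-cJ(f)},
\end{equation}
where $C_\vartheta<\infty$ depends only on $\vartheta$.
\end{theorem}

Thus $\Cr(f)$ is comparable with $\min\{1,J(f)\}$. Two L\'evy processes with the same function $\rho$ have crossing probabilities within an absolute factor of each other, simultaneously for all boundaries. The same is true of two random walks.

\begin{remark}
Suppose that $X$ is a L\'evy process and $\rho(t)\equiv\rho\in(0,1)$. This covers all strictly stable processes with non-monotone paths, and all symmetric processes with $\Pb(X(t)=0)=0$ for $t>0$. Then $\kappa(q)=q^\rho$, and
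\[
J(f)=\frac{\sin\pi\rho}{\pi}\int_0^\infty\Big(\frac{f(t)}t\Big)^{\rho}\,\frac{\dd t}t .
\]
For $\rho=\frac12$ this is the Chung--Erd\H{o}s integral.
\end{remark}

\begin{remark}\label{rem:sharp}
The upper bound in \eqref{eq:main} is attained: for a random walk and $f(t)=(t-n+1)^+\wedge1$, both sides equal $w_n$. On the other hand, there is no exact formula for $\Cr(f)$ in terms of $\rho$. Take $A=(0,\infty)$ and symmetric continuous steps $\xi_i$, so that $\rho\equiv\frac12$. Let $f(1)=f(2)=1$ and $f(t)=2$ for $t\ge3$. Then
\[
1-\Cr(f)=\tfrac38+\tfrac18\,\Pb\big(|\xi_1|<|\xi_2|<|\xi_1|+|\xi_3|\big).
\]
This equals $\frac7{16}$ if $|\xi_1|$ is uniform on $[1,2]$, and is smaller if $|\xi_1|$ is uniform on $[0,1]$.
\end{remark}

\subsection{Integral tests}\label{sec:tests}

We say that $X$ oscillates if $\limsup X(t)=\infty$ and $\liminf X(t)=-\infty$ a.s.\ as $t\to\infty$. Otherwise one of $\alpha$ and $\beta$ is eventually constant.

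\begin{theorem}\label{thm:test}
Let $f$ be admissible.
\begin{itemize}
\item[(i)] Let $X$ be an oscillating random walk or L\'evy process. The probability that $\alpha(t)<f(t)$ for arbitrarily large $t$ is $0$ or $1$ according as
\[
\int_{(1,\infty)}V(f(t))\,\nu(\dd t)
\]
is finite or infinite.
\item[(ii)] Let $X$ be a L\'evy process with $\int_0^1\rho(t)\,\dd t/t=\infty$. The probability that $\alpha(t)<f(t)$ for arbitrarily small $t>0$ is $0$ or $1$ according as
\[
\int_{(0,1]}V(f(t))\,\nu(\dd t)
\]
is finite or infinite.
\end{itemize}
\end{theorem}

The condition in (ii) is Rogozin's criterion for $X$ to enter $A$ immediately \cite[Ch.~VI]{Ber}.

\begin{remark}
Part (i) also decides the question for an arbitrary function with $0\le f(t)\le t$, for instance one supported on a sparse sequence of times: apply the test to $f^*$. Indeed, if $\alpha\ge f$ on $[r,\infty)$, then \eqref{eq:star} gives $f^*\le\max\{r,\alpha\}$, and $\alpha(t)\to\infty$.
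\end{remark}

\begin{corollary}\label{cor:liminf}
Let $f$ be admissible and positive on $(0,\infty)$. Limits are taken as $t\to\infty$ in setting (i) of Theorem \ref{thm:test}, and as $t\downarrow0$ in setting (ii).
\begin{itemize}
\item[(a)] If the integral diverges, then $\liminf\alpha(t)/f(t)=0$ a.s. If it converges and $f'(t)\to0$, then $\alpha(t)/f(t)\to\infty$ a.s.
\item[(b)] In setting (i), $\liminf\alpha(t)/t=0$ and $\limsup\alpha(t)/t=1$ a.s. The same holds as $t\downarrow0$ for every L\'evy process that enters both open half-lines immediately.
\end{itemize}
\end{corollary}

\subsection{Spectrally positive L\'evy processes}

\begin{proposition}\label{prop:sp}
Let $X$ be as in Section \ref{sec:spmodel}, let $A=(-\infty,0]$, and let $f$ be admissible.
\begin{itemize}
\item[(i)] We have $J(f)=\int_{(0,\infty]}\E L(f(t))\,\nu_\psi(\dd t)$.
\item[(ii)] Let $X$ be the net input of an M/G/1 queue with unit service rate, arrival rate $\lambda$, load $\varrho<1$ and busy period $\Theta$. For every service time distribution,
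\[
1-\exp\big(-c(1-\varrho)\lambda\,\E f(\Theta)\big)\le\Cr(f)\le\lambda\,\E f(\Theta).
\]
\item[(iii)] Let $\phi(\theta)=\theta\log\theta$, so that $X$ is a completely asymmetric Cauchy process. Then a.s.
\[
\liminf_{t\downarrow0}\frac{\alpha(t)}{t}\Big(\log\log\frac1t\Big)^p=\begin{cases}0,&0<p\le1,\\ \infty,&p>1.\end{cases}
\]
\end{itemize}
\end{proposition}

Take $f(t)=(\gamma t-x)^+$ in (ii), with $0<\gamma\le1$ and $x\ge0$. The tail of $\sup_t(\gamma t-\alpha(t))$ at $x$ is then comparable with $\lambda\E(\gamma\Theta-x)^+$, with constants that depend only on the load. In (iii) an iterated logarithm replaces the power of $\log(1/t)$ that occurs when $\rho$ is constant.

\begin{remark}
Consider the reflected process of \cite{SBM}, started at $\tau>0$. Its occupation time of $[0,\tau]$ is at most $\alpha(t)$, with equality until $X$ passes below $-\tau$. So the lower bound in \eqref{eq:main} and the test at zero hold for it as well. We do not claim the other statements for the reflected process.
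\end{remark}

\section{Proof of Theorem \ref{thm:main} for random walks}\label{sec:rw}

Write $S_n=X(n)$, and let $(\mathcal F_n)$ be its filtration. Replacing $S$ by $-S$ if necessary, we assume that $A$ is $(0,\infty)$ or $[0,\infty)$. For $n\ge1$ we call $S_n$ an $A$-term or a $B$-term according to the set that contains it. Let $T_m\le\infty$ be the index of the $m$-th $A$-term. Then $W_m=T_m-m$ is the number of $B$-terms that precede it, and is nondecreasing in $m$. For $m,n\ge1$, \eqref{eq:SA} gives
\begin{equation}\label{eq:H}
H(m,n):=\Pb(W_m\ge n)=\Pb\big(\alpha(m+n-1)\le m-1\big)=\sum_{r=0}^{m-1}u_{m-1-r}\,w_{n+r}.
\end{equation}

Let $M$ be the number of integers $m\ge1$ with $m-1<f(\infty)$. For each of them let $t_m$ be the least integer with $f(t_m)>m-1$. Admissibility gives $t_{m+1}>t_m\ge m$, so $g_m=t_m-m+1$ is positive and nondecreasing. We have $\alpha(t)<f(t)$ for some $t$ exactly when $\alpha(t_m)\le m-1$ for some $m$. Therefore
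\begin{equation}\label{eq:translate}
\Cr(f)=\Pb(W_m\ge g_m\text{ for some }m\le M),\qquad J:=J(f)=\sum_{m=1}^Mu_{m-1}\,w_{g_m+m-1}.
\end{equation}
We call $\{W_m\ge g_m\}$ a \emph{crossing at $m$}. By monotone convergence we may assume that $M<\infty$.

\subsection{The upper bounds on the crossing probability}

For $m\ge2$, since $u$ and $w$ are nonincreasing,
\begin{equation}\label{eq:entrance}
\Pb(W_{m-1}<n\le W_m)=w_{n+m-1}-\sum_{r=0}^{m-2}(u_{m-2-r}-u_{m-1-r})\,w_{n+r}\le u_{m-1}w_{n+m-1}.
\end{equation}
If there is a crossing at $m$ but none at $m-1$, then $W_{m-1}<g_m\le W_m$. A crossing at $1$ has probability $u_0w_{g_1}$. Summing over $m$ gives $\Cr(f)\le J$.

Now assume the hypothesis of \eqref{eq:persist}, so that each single crossing has probability at most $\vartheta$. Put $\eta=(1-\vartheta)/2$. Split $\{1,\dots,M\}$ greedily into consecutive runs such that the terms of $J$ in each run, its first term omitted, sum to at most $\eta$. There are at most $1+J/\eta$ runs. By \eqref{eq:entrance}, each run is free of crossings with probability at least $1-\vartheta-\eta=\eta$.

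These events are increasing in the independent steps of the walk, so they are positively correlated by the Harris inequality \cite{Har}. Hence $1-\Cr(f)\ge\eta^{1+J/\eta}$. For $J\le\frac12$ we also have $1-\Cr(f)\ge1-J\ge e^{-2J}$. The two bounds give the first inequality of \eqref{eq:persist}, with $C_\vartheta=(2+1/\eta)\log(1/\eta)$.

\medskip
It remains to prove that $1-\Cr(f)\le e^{-cJ}$. We may assume that $J>0$.

\subsection{Returns to $B$}

Put $\hat V(x)=\sum_{0\le i<x}w_i$. The array $(u_iw_j)$ sums to $1$ along each diagonal $i+j=n$. Hence, for integers $m\ge1$,
\begin{equation}\label{eq:VV}
m\le V(m)\hat V(m)\le2m,\qquad u_m\le\frac{V(m)}m\le\frac2{\hat V(m)},\qquad w_m\le\frac2{V(m)} .
\end{equation}
The inequality $W_m<W_{m'}$ says that the walk returns to $B$ after its $m$-th $A$-term and before its $m'$-th. The first lemma shows that a return is likely if $V$ and then $\hat V$ grow by a large factor.

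\begin{lemma}\label{lem:many}
For integers $1\le m\le r\le m'$,
\[
\Pb(W_m=W_{m'})\le\frac{2V(m)}{V(r)}+\frac{2\hat V(r)}{\hat V(m')}.
\]
The event includes the case that both variables are infinite.
\end{lemma}

\begin{proof}
The event implies that $W_m\ge r$ or $W_{m'}<r$. By \eqref{eq:H}, $\Pb(W_m\ge r)\le V(m)w_r$. By \eqref{eq:SA},
\[
\Pb(W_{m'}<r)=\sum_{i=0}^{r-1}w_i\,u_{m'+r-1-i}\le\hat V(r)\,u_{m'}.
\]
Now apply \eqref{eq:VV}.
\end{proof}

The second lemma bounds the probability of a return from above, uniformly in the past.

\begin{lemma}\label{lem:few}
Let $1\le m_0\le m_1<m_2$. On $\{T_{m_0}<\infty\}$,
\[
\Pb\big(W_{m_1}<W_{m_2}\,\big|\,\mathcal F_{T_{m_0}}\big)\le w_{m_1-m_0+1}\,V(m_2-m_1).
\]
\end{lemma}

\begin{proof}
For $m\ge m_0$ let $\zeta_m=S_{T_m+1}-S_{T_m}$ be the step that follows the $m$-th $A$-term. If $T_m=\infty$, take $\zeta_m$ from an independent supply of steps. By the strong Markov property, $S'_r=\zeta_{m_0}+\dots+\zeta_{m_0+r-1}$ is a copy of $S$ independent of $\mathcal F_{T_{m_0}}$.

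Call $r$ a ladder epoch if $S'_r-S'_{r'}\in B$ for all $0\le r'<r$. Reversing the order of the steps shows that this has probability $w_r$. A ladder epoch $r$ is the last one in $[0,r_2]$ exactly when $S'_s-S'_r\in A$ for all $r<s\le r_2$. So the probability of a ladder epoch in $[r_1,r_2]$ is
\begin{equation}\label{eq:ladder}
\sum_{r=r_1}^{r_2}w_r\,u_{r_2-r}\le w_{r_1}V(r_2-r_1+1).
\end{equation}

If $W_{m_1}<W_{m_2}$, then $T_m<\infty$ and $S_{T_m+1}\in B$ for some $m\in[m_1,m_2)$. For $j<m$ we have $S_{T_j+1}\le S_{T_{j+1}}$, because either the two indices agree, or the left side lies in $B$ and the right side in $A$. Hence, for $m_0\le m'\le m$,
\[
\zeta_{m'}+\dots+\zeta_m\le S_{T_m+1}-S_{T_{m'}}<0 .
\]
Thus $m-m_0+1$ is a ladder epoch. Apply \eqref{eq:ladder} with $r_1=m_1-m_0+1$ and $r_2=m_2-m_0$.
\end{proof}

\subsection{A single stretch of scales}

Put $a_k=V(2^k)$ and $b_k=\hat V(2^k)$, so that $2^k\le a_kb_k\le2^{k+1}$. Let $K$ be the largest integer with $2^{K+1}-1\le M$. For $0\le k\le K$ define
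\[
n_k=g_{2^{k+1}-1},\qquad F_k=\{W_{2^k}\ge n_k\},\qquad z_k=w_{n_k+2^k-1},\qquad \Delta_k=\sum_{m=2^{k+1}-1}^{2^{k+2}-2}u_{m-1}.
\]
The event $F_k$ is a crossing at $2^{k+1}-1$ with $2^k-1$ of the $A$-terms to spare. This margin will be used in Section \ref{sec:glue}. The sequence $z_k$ is nonincreasing. From \eqref{eq:translate}, \eqref{eq:subadd} and \eqref{eq:H} we get
\begin{equation}\label{eq:dyadic}
J\le\sum_{k=0}^K\Delta_kz_k,\qquad\Delta_k\le2a_k,\qquad\sum_{i\le k}\Delta_i\le4a_k,\qquad\Pb(F_k)\ge a_kz_k .
\end{equation}

\begin{lemma}\label{lem:block}
Let $0\le k\le l\le K$ and $p=\Pb(F_k\cup\dots\cup F_l)$.
\begin{itemize}
\item[(i)] If $a_l\le8a_k$, then $\sum_{i=k}^l\Delta_iz_i\le32\,p$.
\item[(ii)] If $b_l\le8b_k$, then $\sum_{i=k}^l\Delta_iz_i\le2570\,p$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) By \eqref{eq:dyadic}, the sum is at most $4a_lz_k\le32a_kz_k\le32\,\Pb(F_k)$.

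(ii) Each term is at most $2\Pb(F_i)\le2p$, so the last five terms contribute at most $10p$. It remains to bound the sum over $k\le i\le l':=l-5$ by $2560p$, and we may assume that $l'\ge k$. Define
\[
D_i=\{n_i\le W_{2^i}<n_{i+1}\}\quad(k\le i<l'),\qquad D_{l'}=F_{l'},\qquad Z=\sum_{i=k}^{l'}1_{D_i}.
\]
Since $D_i\subset F_i$, we have $\Pb(Z\ge1)\le p$.

\emph{Lower bound on $\E Z$.} We have $a_l\ge2^l/(8b_k)$ and $a_{l'}\le2^l/(16b_k)$. Also $a_l-a_{l'}\le2^lu_{2^{l'}}$. Hence $u_j\ge1/(16b_k)$ for all $j\le2^{l'}$. By \eqref{eq:H}, and because $w$ is nonincreasing,
\begin{align*}
16b_k\,\E Z&\ge\sum_{i=k}^{l'-1}\ \sum_{0\le r<2^i}\big(w_{n_i+r}-w_{n_{i+1}+r}\big)+\sum_{0\le r<2^{l'}}w_{n_{l'}+r}\\
&=\sum_{0\le r<2^k}w_{n_k+r}+\sum_{i=k+1}^{l'}\ \sum_{2^{i-1}\le r<2^i}w_{n_i+r}\ \ge\ \sum_{i=k}^{l'}2^{i-1}z_i .
\end{align*}
Since $\Delta_i\le2a_i\le2^{i+2}/b_k$, it follows that
\begin{equation}\label{eq:EZ}
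\sum_{i=k}^{l'}\Delta_iz_i\le128\,\E Z .
\end{equation}

\emph{Upper bound on $\E Z$.} If $D_i$ and $D_j$ both occur and $i<j$, then $W_{2^i}<n_{i+1}\le n_j\le W_{2^j}$. So, on the event that $D_i$ is the first of these events to occur,
\[
Z\le1+\#\{j:\ i\le j<l',\ W_{2^j}<W_{2^{j+1}}\}.
\]
For $i=l'$ this gives $Z=1$. For $i<l'$ the event belongs to $\mathcal F_{T_{2^i}}$ and implies $T_{2^i}<\infty$. For $j\ge i+2$, Lemma \ref{lem:few} bounds the conditional probability of $W_{2^j}<W_{2^{j+1}}$ by
\[
w_{2^{j-1}}\,a_j\le\frac{b_{j-1}-b_{j-2}}{2^{j-2}}\cdot\frac{2^{j+1}}{b_j}\le8\log\frac{b_{j-1}}{b_{j-2}} .
\]
These bounds telescope to at most $8\log8$. For $j=i$ and $j=i+1$ we use the bound $1$. The conditional expectation of $Z$ is therefore at most $3+8\log8<20$. Hence $\E Z\le20\,\Pb(Z\ge1)\le20p$, and \eqref{eq:EZ} completes the proof.
\end{proof}

\subsection{Joining the stretches}\label{sec:glue}

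We alternate the two kinds of stretch. Put $k_0=0$ and
\[
l_j=\min\{k:\ a_k\ge8a_{k_j}\},\qquad k_{j+1}=\min\{k:\ b_k\ge8b_{l_j}\}.
\]
If one of these sets is empty, that index and all later ones are $\infty$. For $k_j\le K$ let
\[
I_j=[k_j,k_{j+1})\cap[0,K],\qquad G_j=\bigcup_{k\in I_j}F_k,\qquad\mu_j=2^{k_j}.
\]
Part (i) of Lemma \ref{lem:block} applies to the indices of $I_j$ below $l_j$, and part (ii) to the others. By \eqref{eq:dyadic}, $J\le2602\sum_j\Pb(G_j)$. Choose a residue class of $j$ modulo $6$ with the largest sum, and list its members with $k_j\le K$ as $j(1)<\dots<j(N)$. With $p_i=\Pb(G_{j(i)})$,
\begin{equation}\label{eq:Lambda}
\Lambda:=\sum_{i=1}^Np_i\ge\frac J{15612}.
\end{equation}

Let $S^{(1)},\dots,S^{(N)}$ be independent copies of $S$. A superscript $(i)$ refers to $S^{(i)}$. Let $R_i$ be the number of indices $i'\in(i,N]$ for which
\[
W^{(i)}_{\mu_{j(i)+1}}=W^{(i)}_{\mu_{j(i')-1}}.
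\]
By monotonicity these indices are $i+1,\dots,i+R_i$. Both $V(\mu_j)$ and $\hat V(\mu_j)$ grow by a factor of at least $8$ when $j$ increases by $1$. For $1\le s\le N-i$, Lemma \ref{lem:many} with $r=\mu_{j(i)+3s}$ therefore gives
\begin{equation}\label{eq:skip}
\Pb(R_i\ge s)\le4\cdot8^{-(3s-1)}\le16^{-s}.
\end{equation}

\paragraph{Building the walk from cycles}
Start by following the steps of $S^{(1)}$. Suppose that we are following $S^{(i)}$, and put $i'=i+R_i+1$. If $i'>N$, we follow $S^{(i)}$ forever. If $i'\le N$, let $\sigma_i$ be the index of the first $B$-term of $S^{(i)}$ after its $\mu_{j(i)+1}$-th $A$-term. By the definition of $R_i$, the time $\sigma_i$ is finite and is preceded by fewer than $\mu_{j(i')-1}$ $A$-terms. After $\sigma_i$ steps we switch to $S^{(i')}$.

Each switch happens at a stopping time of $S^{(i)}$, and $i'$ is known at that time. So the resulting path $S$ is a random walk with the original step distribution.

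Whenever a copy $S^{(i)}$ is started, the following two statements hold:
\begin{itemize}
\item[$\circ$] The position of $S$ is at most $0$. Consequently, while this copy is followed, each of its $B$-terms gives a $B$-term of $S$.
\item[$\circ$] The walk $S$ has had fewer than $\mu_{j(i)}$ $A$-terms.
\end{itemize}
The first holds because every completed cycle ends in $B$. The second follows from the first by induction, since $\mu_{j(i)}+\mu_{j(i')-1}\le2\mu_{j(i')-1}\le\mu_{j(i')}$.

Suppose that $S^{(i)}$ is used and that $F^{(i)}_k$ occurs for some $k\in I_{j(i)}$. The $n_k$-th $B$-term of $S^{(i)}$ then precedes its $2^k$-th $A$-term, and so precedes the switch. At that moment $S$ has had at least $n_k$ $B$-terms, and its number of $A$-terms is at most
\[
(\mu_{j(i)}-1)+(2^k-1)\le2^{k+1}-2 .
\]
So $S$ has a crossing at $2^{k+1}-1$.

\paragraph{The exponential bound}
Let $\mathcal N$ be the event that $S$ has no crossing. Let $\chi_i$ be the indicator that $S^{(i)}$ is used, and put $\Sigma=\sum_i\chi_ip_i$. We have just shown that
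\[
1_{\mathcal N}\,e^{\Sigma}\le\prod_{i=1}^N\Big(1-\chi_i1_{G^{(i)}_{j(i)}}\Big)e^{\chi_ip_i}.
\]
The variable $\chi_i$ depends only on $S^{(1)},\dots,S^{(i-1)}$, and $(1-p)e^p\le1$. Conditioning successively gives
\begin{equation}\label{eq:super}
\E\big[1_{\mathcal N}\,e^\Sigma\big]\le1 .
\end{equation}

Every unused index lies in $(i,i+R_i]$ for some $i$. Hence $\Sigma\ge\Lambda-\sum_iY_i$, where the variables $Y_i=p_{i+1}+\dots+p_{i+R_i}$ are independent. Since $e^p-1\le ep$ for $0\le p\le1$, a telescoping sum gives
\[
e^{Y_i}\le1+\sum_{s=1}^{N-i}1_{\{R_i\ge s\}}\,e^s\,p_{i+s}.
\]
By \eqref{eq:skip},
\[
\E e^{-\Sigma}\le e^{-\Lambda}\prod_i\E e^{Y_i}\le\exp\Big(-\Lambda+\Lambda\sum_{s\ge1}(e/16)^s\Big)\le e^{-\Lambda/2}.
\]
The Cauchy--Schwarz inequality, \eqref{eq:super} and \eqref{eq:Lambda} now give
\[
1-\Cr(f)=\Pb(\mathcal N)\le\big(\E[1_{\mathcal N}e^\Sigma]\;\E e^{-\Sigma}\big)^{1/2}\le e^{-\Lambda/4}\le e^{-J/62448}.
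\]
This proves Theorem \ref{thm:main} for random walks. \qed

\section{Proof of Theorem \ref{thm:main} for L\'evy processes}\label{sec:levy}

The constants of Section \ref{sec:rw} do not depend on the step distribution, so they survive a passage to the limit. Fix $\varepsilon>0$ and put
\[
f_\varepsilon(t)=\big(f(t\wedge\varepsilon^{-1})-\varepsilon\big)^+ .
\]
This function is admissible, vanishes on $[0,\varepsilon]$, and is constant after $1/\varepsilon$. We apply the random walk result to the skeleton $(X(n\delta))_{n\ge0}$ and the boundary $t\mapsto f_\varepsilon(\delta t)/\delta$. In the notation of Lemma \ref{lem:skeleton}, the corresponding probability and integral are
\[
\Cr_\delta=\Pb\big(\alpha_\delta(t)<f_\varepsilon(t)\text{ for some }t\in\delta\mathbb N\big),\qquad J_\delta=\int V_\delta(f_\varepsilon(t))\,\nu_\delta(\dd t).
\]

Only times up to $\varepsilon^{-1}+\delta$ matter in $\Cr_\delta$, and $\alpha_\delta\to\alpha$ locally uniformly a.s. Therefore
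\begin{equation}\label{eq:Pdelta}
\Cr(f_\varepsilon)\le\liminf_{\delta\downarrow0}\Cr_\delta\le\limsup_{\delta\downarrow0}\Cr_\delta\le\Cr(f).
\end{equation}
With $\tilde f(t)=f(t\wedge\varepsilon^{-1})$, the integrand of $J_\delta$ satisfies
\[
V_\delta(f_\varepsilon)\,1_{\{f_\varepsilon>\varepsilon\}}\le V_\delta(f_\varepsilon)\le V_\delta(\tilde f)\,1_{\{\tilde f\ge\varepsilon\}}.
\]
The two outer functions vanish outside $[\varepsilon,\infty]$. They converge uniformly to the same expressions with $V$ in place of $V_\delta$, which are bounded and respectively lower and upper semicontinuous. The weak convergence of $\nu_\delta$ gives
\begin{equation}\label{eq:Jdelta}
J^\varepsilon:=\int V(f_\varepsilon)\,1_{\{f_\varepsilon>\varepsilon\}}\,\dd\nu\le\liminf_{\delta\downarrow0}J_\delta\le\limsup_{\delta\downarrow0}J_\delta\le J(f).
\end{equation}
Hence $\Cr(f_\varepsilon)\le J(f)$ and $\Cr(f)\ge1-e^{-cJ^\varepsilon}$. As $\varepsilon\downarrow0$ we have $\Cr(f_\varepsilon)\uparrow\Cr(f)$. Since $V$ is left-continuous, also $J^\varepsilon\uparrow J(f)$. This proves \eqref{eq:main}.

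Under the hypothesis of \eqref{eq:persist}, locally uniform convergence gives
\[
\sup_{t\in\delta\mathbb N}\Pb\big(\alpha_\delta(t)<f_\varepsilon(t)\big)\le\frac{1+\vartheta}2
\]
for small $\delta$. Let $C$ be the random walk constant for this value. By \eqref{eq:Pdelta} and \eqref{eq:Jdelta}, $1-\Cr(f_\varepsilon)\ge e^{-CJ(f)}$. Letting $\varepsilon\downarrow0$ proves \eqref{eq:persist}. \qed

\section{Proof of the integral tests}\label{sec:pftest}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:test}}]
(i) An oscillating process has $\alpha(\infty)=\beta(\infty)=\infty$ a.s. Below, $r$ is a positive integer. We first show that
\begin{equation}\label{eq:osc}
\nu(\{\infty\})=0,\qquad\int_{(1,\infty)}V(t)\,\nu(\dd t)=\infty .
\end{equation}
The lower bound in \eqref{eq:main} for the boundary $(t-r)^+\wedge1$ gives $1-e^{-cV(1)\nu(\{\infty\})}\le\Pb(\alpha(r)<1)$, and the right side tends to $0$. The upper bound for the boundary $(t-r)^+$ then gives
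\[
1=\Pb(\beta(\infty)>r)\le\int_{(r,\infty)}V(t)\,\nu(\dd t)
\]
for every $r$. This proves \eqref{eq:osc}.

The admissible function $f_r(t)=\min\{f(t),(t-r+f(r))^+\}$ equals $f$ on $[r,\infty)$. If $\alpha(t)<f_r(t)$ for some $t<r$, then $\alpha(r)<f(r)$. Therefore
\[
\Cr(f_r)=\Pb\big(\alpha(t)<f(t)\text{ for some }t\ge r\big).
\]
If the integral in (i) diverges, then $J(f_r)=\infty$, and so $\Cr(f_r)=1$ for every $r$.

Suppose that it converges. Then $t-f(t)\to\infty$. Otherwise \eqref{eq:subadd} would give $V(f(t))\ge V(t)/2$ for large $t$, contrary to \eqref{eq:osc}. Since $f_r$ vanishes on $[0,r-f(r)]$,
\[
\Cr(f_r)\le\int_{(r-f(r),\infty)}V(f(t))\,\nu(\dd t)\to0\qquad(r\to\infty).
\]

(ii) Put $\bar\nu(t)=\nu((t,\infty])$ and $f^r(t)=f(t\wedge r)$ for real $r>0$. Then $\Cr(f^r)$ is the probability that $\alpha(t)<f(t)$ for some $t\le r$, and
\[
J(f^r)=\int_{(0,r]}V(f(t))\,\nu(\dd t)+V(f(r))\,\bar\nu(r).
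\]
If the integral diverges, then $\Cr(f^r)=1$ for every $r$. If it converges, it suffices to show that $\liminf_{r\downarrow0}V(f(r))\bar\nu(r)=0$.

The hypothesis on $\rho$ says that $\kappa(\infty)=\infty$, so $V(0+)=0$. This settles the case $\bar\nu(0+)<\infty$. If $\bar\nu(0+)=\infty$, then for small $r$
\[
\int_{(s,r]}\frac{\nu(\dd t)}{\bar\nu(t)}\ge\log\frac{\bar\nu(s)}{\bar\nu(r)}\to\infty\qquad(s\downarrow0).
\]
A positive lower bound on $V(f(t))\bar\nu(t)$ near $0$ would thus make the integral in (ii) diverge.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:liminf}}]
(a) Let $k$ be a positive integer. If the integral diverges for $f$, then by \eqref{eq:subadd} it diverges for the admissible function $f/k$. So $\liminf\alpha/f\le1/k$ a.s.

Suppose that it converges and that $f'\to0$. In setting (i), $k(f-f(r))^+$ is admissible for large $r$. In setting (ii), $kf(\cdot\wedge r)$ is admissible for small $r$. By \eqref{eq:subadd} their integrals converge. Theorem \ref{thm:test} gives $\liminf\alpha/f\ge k$ a.s., where in setting (i) we also use $\alpha(t)\to\infty$.

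(b) For $f(t)=t$ the integral at infinity diverges, by \eqref{eq:osc}. The integral at zero diverges too. Otherwise Theorem \ref{thm:test}(ii) would give $\beta(t)=0$ for small $t$, although $X$ is right-continuous and enters the interior of $B$ immediately. Now apply (a), first to $A$ and then to $B$.
\end{proof}

\section{Proofs of results on spectrally positive L\'evy processes}\label{sec:pfsp}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:sp}}]
(i) The downward first passage subordinator is the descending ladder time process, so $\kappa$ is a constant multiple of $\psi$ \cite[Chs.~VI--VII]{Ber}. We may compute $J$ with $\psi$ in place of $\kappa$. Then $\nu=\nu_\psi$, and $V(s)=\int_0^\infty\Pb(L(s)>x)\,\dd x=\E L(s)$.

(ii) The busy period equation gives $\psi(q)=q+\lambda(1-\E e^{-q\Theta})$, so $\nu_\psi=\lambda\Pb(\Theta\in\cdot\,)$. Since $-X(s)\le L(s)\le s$, we have $(1-\varrho)s\le\E L(s)\le s$. Insert this in (i) and apply \eqref{eq:main}.

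(iii) Here $\psi(q)\sim q/\log q$ as $q\to\infty$. Thus Theorem \ref{thm:test}(ii) applies, and Karamata's Tauberian theorem gives $\E L(s)\sim s\log(1/s)$ as $s\downarrow0$.

Let $h_t$ be the density of $X(t)$. By Kendall's identity \cite[Ch.~VII]{Ber}, the passage time below $-x$ has density $xh_t(-x)/t$. Dividing by $x$ and letting $x\downarrow0$ gives $\nu_\psi(\dd t)=h_t(0)\,\dd t/t$ on $(0,\infty)$. The variable $X(t)$ has the law of $tX(1)+t\log t$, and the stable density satisfies $h_1(x)\sim x^{-2}$ as $x\to\infty$. Hence $h_t(0)\sim1/(t\log^2t)$ as $t\downarrow0$.

Near $0$, the function $f(t)=t(\log\log(1/t))^{-p}$ is increasing and $f'(t)\to0$. Extend it by a constant to an admissible function. Its test integral converges exactly when
\[
\int_{0+}\frac{\dd t}{t\,\log(1/t)\,(\log\log(1/t))^p}<\infty,
\]
that is, when $p>1$. The claim follows from Corollary \ref{cor:liminf}(a).
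\end{proof}

\appendix
\section{Appendix}

Let $X$ be a L\'evy process, and let $u^\delta_n$ and $w^\delta_n$ be the sequences of Section \ref{sec:model} for the walk $(X(n\delta))_{n\ge0}$. Put
\[
c_\delta=\sum_{n\ge0}u^\delta_ne^{-n\delta},\qquad V_\delta(x)=\frac1{c_\delta}\sum_{0\le n\delta<x}u^\delta_n,\qquad\alpha_\delta(t)=\int_0^t1_{\{X(\delta\lceil s/\delta\rceil)\in A\}}\,\dd s .
\]
Let $\nu_\delta$ be the measure on $\{0,\delta,2\delta,\dots,\infty\}$ with $\nu_\delta([n\delta,\infty])=c_\delta w_n^\delta$.

\begin{lemma}\label{lem:skeleton}
The representations \eqref{eq:kappa} hold, and $V$ is concave on $(0,\infty)$. As $\delta\downarrow0$:
\begin{itemize}
\item[(i)] $\alpha_\delta\to\alpha$ locally uniformly, a.s.;
\item[(ii)] $V_\delta\to V$ locally uniformly on $(0,\infty)$;
\item[(iii)] $\nu_\delta\to\nu$ weakly on $[s,\infty]$, for every $s>0$ with $\nu(\{s\})=0$.
\end{itemize}
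\end{lemma}

\begin{proof}
If $X$ is compound Poisson or identically zero, its paths are step functions and $\rho$ is continuous. Otherwise $\Pb(X(t)=0)=0$ for almost every $t$ \cite[Prop.~I.15]{Ber}, and $\rho$ is continuous at every such $t$. In both cases, right-continuity shows that a.s.\ the integrand of $\alpha_\delta$ converges for almost every $s$. This proves (i).

Since $\rho$ is bounded and continuous almost everywhere, \eqref{eq:SA} and the convergence of Riemann sums give
\[
\frac1{c_\delta}\sum_{n\ge0}u^\delta_ne^{-qn\delta}=\exp\sum_{n\ge1}\big(e^{-qn\delta}-e^{-n\delta}\big)\frac{\rho(n\delta)}n\to\frac1{\kappa(q)} .
\]
The generating functions of $u^\delta$ and $w^\delta$ have product $1/(1-z)$. Hence also
\[
\delta c_\delta\sum_{n\ge0}w^\delta_ne^{-qn\delta}\to\frac{\kappa(q)}q .
\]
Put $\hat V_\delta(x)=\delta c_\delta\sum_{0\le n\delta<x}w_n^\delta$. By the extended continuity theorem \cite[Section XIII.1]{Fel}, $V_\delta$ and $\hat V_\delta$ converge at continuity points to the distribution functions $V$ and $\hat V$ of measures with transforms $1/\kappa(q)$ and $\kappa(q)/q$.

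The sequences $u^\delta$ and $w^\delta$ are nonincreasing, so the linear interpolations of $V_\delta$ and $\hat V_\delta$ between grid points are concave. The limits are therefore concave on $(0,\infty)$, and the convergence there is locally uniform. This proves (ii).

Define $\mathsf d=\hat V(0+)$, and let $\nu((t,\infty])$ be the right derivative of $\hat V$ at $t$. This gives the first formula of \eqref{eq:kappa}. Slopes of converging concave functions converge wherever the limit is differentiable. So $c_\delta w^\delta_{\lfloor t/\delta\rfloor}\to\nu((t,\infty])$ whenever $\nu(\{t\})=0$, which proves (iii).
\end{proof}

\end{document}
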